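# Refunding Exploration in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A mediator controls both players of an unknown zero-sum game and observes a noisy payoff in each of $T$ rounds. We ask how close to zero it can keep the signed Nash regret, so that neither player pays for learning in expectation. On a fixed game with a unique pure equilibrium, adding a refund phase to Explore-Then-Commit (ETC) makes this regret tend to zero. We then determine the local minimax regret at every game with at least two actions per player, under Gaussian noise of variance $\sigma^2$. It is bounded if the equilibrium is unique, and of order $\sqrt T$ if the value is an extreme entry of the matrix. At every other game it equals $(\beta+o(1))\,\sigma\sqrt{T/\ln T}$, where $\beta>0$ is an error of best approximation by entire functions. For a simple tie between two pure equilibria, $\beta$ is Bernstein's constant $0.2801\ldots$. One algorithm attains all three regimes, for arbitrary subgaussian noise. We also find the exact trade-off with the fluctuation of the total payoff and, for games with a pure equilibrium, the dependence on the numbers of actions up to logarithmic factors.

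## 1 Introduction

Yılmaz and Dimitrakakis [1] study zero-sum games in which one learner selects the actions of both players and receives bandit feedback. Their Nash regret $R_T^*$ is $T$ times the value of the game minus the expected total payoff. They observe that it can be negative, and they appeal to the symmetry between the players to control its absolute value. The bounds they report have the familiar bandit orders $\sqrt T$ and $\log T$.

We ask how small $|R_T^*|$ can actually be. This quantity is the expected amount that learning transfers from one player to the other. It is zero exactly when each player receives, in expectation, what they could secure if they knew the matrix.

In an ordinary bandit, a loss from exploration cannot be recovered. In a game there are usually entries on both sides of the value, so a mediator can pay the loss back. The remaining difficulty is to determine, with very small bias, how much is owed. The value is not a differentiable function of the matrix, and the horizon limits the size of any refund. We show that these two constraints determine the optimal regret, including its leading constant.

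**Contributions.** We first add a refund phase to ETC. On a game with a unique pure Nash equilibrium (NE), a suitable exploration time gives $|R_T^*|=O(1/T)$ with $O(\log T)$ expected rounds away from the equilibrium (Section 4).

Our main result is the following classification of the minimax value of $|R_T^*|$ near an arbitrary game $A_0$ (Sections 5 and 6).

| Game $A_0$ | Local minimax regret |
|---|---|
| Unique NE, pure or mixed | $O(1)$ |
| Several NE, value strictly between the extreme entries | $(\beta(A_0)+o(1))\,\sigma\sqrt{T/\ln T}$ |
| Value equal to an extreme entry | $\Theta(\sqrt T)$ |

The lower bounds hold for all adaptive policies, including those that know $A_0$. The upper bounds use no knowledge of it. If the total payoff may fluctuate only on the scale $T^{1/2+\alpha}$, the constant in the middle row becomes exactly $\beta(A_0)/\sqrt{2\alpha}$.

Finally, consider $m\times l$ games that have a pure NE and entries a fixed distance above and below the value. We show that their minimax regret is $\sigma\sqrt{(m+l)T/\ln T}$, up to factors polylogarithmic in $m+l$ alone.

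## 2 Related Work

Matrix games with bandit feedback and observed actions were studied in [2], which obtains Nash regret $\widetilde O(\sqrt{mlT})$ by optimism. Self-play with Tsallis-INF has regret $O(\sqrt{(m+l)T})$, and logarithmic regret when the equilibrium is unique and pure [3]. Against arbitrary opponents, [4] gives logarithmic regret relative to the pure maximin value. Polylogarithmic Nash regret is proved in [5] for $2\times2$ games and in [6] for every fixed game. The analysis in [6] already lets surplus payoff offset estimation costs.

Running such a method for each player bounds $|R_T^*|$. To our knowledge these are the best previous guarantees. They grow with $T$ on fixed games and are at least of order $\sqrt T$ in the worst case. For the cumulative duality gap, which permits no cancellation, logarithmic and square-root lower bounds are known [7]. Fairness constraints in the model of [1] are considered in [8].

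Our analysis draws on the estimation of nonsmooth functionals. It is known that removing their bias can force the variance to diverge [10, 11], and Theorem 3(b) is a version of this phenomenon for adaptive sampling. The method of replacing a nonsmooth function by a trigonometric approximation and estimating the latter without bias comes from [12]. Bernstein's constant appears in [13], in the minimax risk for the $\ell_1$ norm of many normal means. Our randomized termination rule is a form of the Russian roulette device from simulation; see [14]. In our problem the estimator has to be realized as the total payoff of play, and the lower bound must cover every adaptive allocation of samples.

## 3 Preliminaries

### 3.1 Two-Player Zero-Sum Games

A game is a matrix $A\in\mathbb R^{m\times l}$ with $m,l\ge2$. The row player maximizes, and the value is $v(A)=\max_p\min_q p^\top Aq$. There are $N=ml$ action pairs $a=(i,j)$. We write $\|\cdot\|$ for the largest absolute entry and $\|\cdot\|_1$ for the sum of the absolute entries. The function $v$ is positively homogeneous and $1$-Lipschitz for $\|\cdot\|$. A *unique NE* is unique among mixed strategies, while a *unique pure NE* need only be unique among action pairs.

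### 3.2 Games with Bandit Feedback

In round $t$, a possibly randomized policy selects $a_t$ and observes $r_t=A(a_t)+\xi_t$. The noises are independent, centered and $\sigma$-subgaussian, with a law that depends only on the pair played. The policy knows $T$ and $\sigma>0$. Upper bounds hold uniformly over these noise laws, and lower bounds use $\xi_t\sim\mathcal N(0,\sigma^2)$. In asymptotic statements, $T\to\infty$ with $m,l,\sigma$ fixed.

### 3.3 Gap Notions

As in [1], let $\Delta_{ij}=\max_{i'}A(i',j)-\min_{j'}A(i,j')$. We define the *margin* of a game by

$$\gamma(A)=\min\Big\{\max_a A(a)-v(A),\ v(A)-\min_a A(a)\Big\}.$$

Suppose that $a^*=(i^*,j^*)$ is the unique pure NE, and put $\Delta=\min_{a\ne a^*}\Delta_a>0$. The gaps $\Delta_{ij^*}$ and $\Delta_{i^*j}$ show that every other row has an entry at most $v(A)-\Delta$, and every other column has an entry at least $v(A)+\Delta$. Hence $\gamma(A)\ge\Delta$.

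A continuous function $g:\mathbb R^N\to\mathbb R$ of polynomial growth has *type $\tau$* if its Fourier transform is supported in $\{\omega:\|\omega\|_1\le\tau\}$. By the Paley–Wiener–Schwartz theorem [15, Theorem 7.3.1], this holds exactly when $g$ has an entire extension satisfying, for some $C$,

$$|g(x+\mathrm iy)|\le C(1+\|x\|+\|y\|)^C e^{\tau\|y\|}.$$

Types are preserved by translations and linear combinations. They add under products and scale under dilations.

**Definition 1 (Bernstein constant of a game).** Let $P^*$ and $Q^*$ be the sets of optimal strategies in $A_0$. Define

$$\phi(H)=\max_{p\in P^*}\min_{q\in Q^*}p^\top Hq,\qquad \beta(A_0)=\inf_{g\text{ of type }1}\ \sup_{H\in\mathbb R^{m\times l}}|g(H)-\phi(H)|.$$

The analogous infimum for $|x|$ on the real line is Bernstein's constant $\beta_*=0.2801694990\ldots$ [16, 17].

**Lemma 1.** *For every $A_0$:*

*(a) $v(A_0+H)=v(A_0)+\phi(H)+O(\|H\|^2)$ as $H\to0$.*

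*(b) $\beta(A_0)<\infty$. Moreover, $\beta(A_0)=0$ if and only if $\phi$ is linear, if and only if the NE is unique.*

*(c) If the NE is unique, then $\gamma(A_0)>0$ and $v$ is smooth near $A_0$.*

*(d) If $P^*$ is a segment $[p,p']$ and $Q^*$ is a point, then $\beta(A_0)=\frac12\|p-p'\|_1\,\beta_*$.*

The first-order term in (a) is due to Mills [18], and (c) is classical [19]. Appendix A proves all four parts.

### 3.4 Regret Notions

**Definition 2 (Nash regret and fluctuation).** With $S_T=\sum_{t\le T}r_t$, let

$$R_T^*(A)=Tv(A)-\mathbb E_A[S_T],\qquad F_T(A)=\mathbb E_A|S_T-Tv(A)|.$$

The first quantity is the Nash regret of [1]. In $|R_T^*|$, the absolute value is outside both the sum and the expectation. We take local worst cases over

$$\mathcal U_T(A_0)=\{A:\|A-A_0\|\le T^{-1/3}\}.$$

This neighborhood is much wider than the statistical resolution $T^{-1/2}$, and narrow enough for the remainder in Lemma 1(a) to be negligible.

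## 4 ETC-R Algorithm

ETC with refund (ETC-R) maintains an estimate $D$ of the amount owed to the row player, and plays large or small entries to reduce it. Stopping when $D$ first changes sign would leave a bias from the overshoot. The algorithm therefore settles each overshoot by a double-or-nothing coin toss, which preserves its mean. Zero is treated as positive.

> **Algorithm 1: ETC-R**
>
> **Input:** $k,T$.
>
> 1. *Explore.* Play every pair $k$ times, and let $\hat A$ be the matrix of sample means.
> 2. Set $\hat a=(\arg\max_i\min_j\hat A(i,j),\ \arg\min_j\max_i\hat A(i,j))$. Let $a^+$ and $a^-$ maximize and minimize $\hat A$. Open an account with $D=k\sum_a(\hat A(\hat a)-\hat A(a))$.
> 3. *Refund.* While the account is open and at least two rounds remain:
>    - Play $\hat a$ and observe $r$.
>    - Play $a^+$ if $D\ge0$ and $a^-$ otherwise, and observe $r'$.
>    - Replace $D$ by $D+r-r'$. If its sign changed, toss a fair coin. On heads, double $D$. On tails, set $D=0$ and close the account.
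> 4. *Commit.* Play $\hat a$ in the remaining rounds.

**Theorem 1.** *Let $A$ have a unique pure NE, with $\|A\|\le1$ and margin $\gamma$. For $1\le k\le\gamma T/(50N)$, Algorithm 1 satisfies*

$$|R_T^*|\le CT\sqrt N\exp\Big(-\frac{k\Delta^2}{64\sigma^2}\Big)+\frac C\gamma e^{-c\gamma^2T},$$

*where $c,C>0$ depend only on $\sigma$. The expected number of rounds with $a_t\neq a^*$ is at most $C(Nk/\gamma+\gamma^{-2})+2NTe^{-k\Delta^2/(32\sigma^2)}$.*

*Proof Sketch.* Once the equilibrium is identified, the expected change of the account equals the regret incurred. An exponential potential shows that the account closes quickly. (See Appendix B.)

The ETC bound of [1] contains an exploration term proportional to $k$, which is absent here. With $k=\lceil128\sigma^2\Delta^{-2}\ln T\rceil$, we get $|R_T^*|=O(1/T)$ and $O(\log T)$ rounds away from equilibrium. If $\Delta$ is unknown, $k=\lceil\ln^2T\rceil$ makes $|R_T^*|$ decay faster than every power of $T$.

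## 5 ETC-R-NUE Algorithm

Theorem 1 gives no useful bound when two candidate equilibria are too close to distinguish. Our second algorithm does not try to distinguish them. It approximates the value function by an average of cosines, draws one cosine, and estimates it by non-uniform exploration (NUE).

The allocation of samples is dictated by the frequency. Estimating $\cos(\langle\omega,A\rangle+\theta)$ without bias from $n_a$ Gaussian samples of each pair inflates the estimate by $\exp(\frac{\sigma^2}2\sum_a\omega_a^2/n_a)$. The choice $n_a\propto|\omega_a|$ minimizes this factor, which is why the $\ell_1$ ball appears in Definition 1.

Fix $\alpha\in(0,\frac12]$ and a class $\mathcal C$ of games, by default all games. For large $T$, put $L=\ln T$ and

$$k=\lceil T/L^2\rceil,\qquad n'=\lceil T/L\rceil,\qquad n=T-Nk-n',\qquad \rho=L^2/\sqrt T,$$

$$\tau=\sigma^{-1}\sqrt{2T(\alpha L-3\sqrt L)},\qquad B=e^{\sqrt L}/\sqrt T,\qquad \delta=T^{\alpha-1/2}e^{-\sqrt L}.$$

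For a probability law $\nu$ on $\{\|\omega\|_1\le\tau\}\times[0,2\pi]$, let

$$g_\nu(H)=B\,\mathbb E_{(\omega,\theta)\sim\nu}\cos(\langle\omega,H\rangle+\theta).$$

The best approximation error near a matrix $\hat A$ is

$$\mathcal E(\hat A)=\inf_\nu\ \sup_{\|H\|\le\rho,\ \hat A+H\in\mathcal C}\big|v(\hat A)+g_\nu(H)-v(\hat A+H)\big|,\tag{1}$$

where an empty supremum is zero.

> **Algorithm 2: ETC-R-NUE**
>
> **Input:** $\sigma,T,\alpha,\mathcal C$.
>
> 1. *Explore.* Play every pair $k$ times. Compute $\hat A$, its value $\hat v$, an NE $(\hat p,\hat q)$ of $\hat A$, and pairs $a^\pm$ as before.
> 2. Choose $\nu$ attaining (1) to within $1/T$. Draw $(\omega,\theta)\sim\nu$. Set $w_a=|\omega_a|/\|\omega\|_1$ (uniform if $\omega=0$) and $I=n(\langle w,\hat A\rangle-\hat v)$.
> 3. Independently choose one of two branches.
>    - With probability $1-\delta$, *commit* to $(\hat p,\hat q)$ for $n$ rounds. Set $Y=T\hat v-\delta I/(1-\delta)$.
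>    - With probability $\delta$, *explore* $n$ independent pairs $a_s\sim w$, with payoffs $r_s$. Set
>      $$Z_s=\|\omega\|_1\operatorname{sgn}(\omega_{a_s})\,(r_s-\hat A(a_s)),\qquad W=\prod_{s=1}^n(1+\mathrm iZ_s/n),$$
>      $$Y=T\hat v+I+(TB/\delta)\operatorname{Re}(e^{\mathrm i\theta}W).$$
> 4. *Refund.* Before each of the last $n'$ rounds, compute
>    $$D=Y-(\text{payoff so far})-\hat v\cdot(\text{rounds left}).$$
>    Play $a^+$ if $D\ge0$ and $a^-$ otherwise.

The law $\nu$ can be chosen measurably, from a fixed countable weakly dense family. The number $Y$ is a target for the total payoff. The term $I$ is the predicted imbalance caused by the long exploration. It may be too large to repay in the same run, so it is repaid in the other branch.

**Theorem 2.** *Let $\gamma(A_0)>0$. Uniformly over $A\in\mathcal U_T(A_0)$, Algorithm 2 satisfies*

$$|R_T^*(A)|\le(\beta(A_0)+o(1))\,\sigma\sqrt{\frac{T}{2\alpha\ln T}},\qquad F_T(A)=o(T^{1/2+\alpha}).$$

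*If $A_0$ has a unique NE, then $|R_T^*(A)|=O(1)$ uniformly on the same set.*

*Proof Sketch.* The target has mean $Tv(A)$ up to $T\mathcal E(\hat A)+O(1)$. The choice of $\tau$ keeps it within reach of the refund phase, so $\mathbb E|S_T-Y|=O(1)$ after an accurate first phase. Rescaling a nearly best approximation of $\phi$ gives $\mathcal E(\hat A)\le(\beta(A_0)+o(1))/\tau$. (See Appendix C.)

## 6 Lower Bounds and Minimax Regret

**Theorem 3.** *Let the noise be Gaussian. Consider any sequence of policies, possibly depending on $A_0$, and take suprema over $\mathcal U_T(A_0)$.*

*(a) If $\sup F_T=O(T^{1/2+\alpha})$ with $0<\alpha\le\frac12$, then*

$$\sup|R_T^*|\ge(\beta(A_0)-o(1))\,\sigma\sqrt{\frac{T}{2\alpha\ln T}}.$$

*For $\alpha=\frac12$, the hypothesis holds for every policy.*

*(b) If $\sup F_T=O(\sqrt T)$ and $A_0$ has several NE, then $\sup|R_T^*|=\Omega(\sqrt T)$.*

*(c) If $\gamma(A_0)=0$, then $\sup|R_T^*|=\Omega(\sqrt T)$.*

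*Proof Sketch.* The expected payoff of any policy is an entire function of the matrix, with Gaussian growth in imaginary directions. After rescaling, the maximum principle turns this into exponential growth of type $1$. A limit of these functions is then a competitor in Definition 1. (See Appendix D.)

Theorems 2 and 3(a) match for every $\alpha$. Part (b) shows that any improvement on the $\sqrt T$ rate requires fluctuations larger than $\sqrt T$. Without a constraint on fluctuations, we obtain the classification.

**Theorem 4.** *For Gaussian noise,*

$$\inf_{\text{policies}}\ \sup_{A\in\mathcal U_T(A_0)}|R_T^*(A)|=\begin{cases}O(1)&\text{if the NE of }A_0\text{ is unique},\\ (\beta(A_0)+o(1))\,\sigma\sqrt{T/\ln T}&\text{if it is not unique and }\gamma(A_0)>0,\\ \Theta(\sqrt T)&\text{if }\gamma(A_0)=0.\end{cases}$$

*In the second case, $\beta(A_0)>0$. One algorithm, independent of $A_0$, attains all three upper bounds for all $\sigma$-subgaussian noise laws.*

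*Proof Sketch.* Run Algorithm 2 with $\alpha=\frac12$, and switch to optimistic self-play if an early estimate of the margin is small. (See Appendix E.)

The three cases are illustrated, in order, by

$$\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\0&1\\-1&0\end{pmatrix},\qquad\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$

Almost every game near these matrices has a unique pure NE, as assumed in [1]. By Lemma 1(d), the local minimax regret at the second matrix is $(0.2801\ldots+o(1))\,\sigma\sqrt{T/\ln T}$. Comparison with the third shows that adding a strictly dominated action can lower the order of the regret.

We conclude with a global bound. Let $\mathcal P(\gamma_0)$ consist of the games with a unique pure NE, $\|A\|\le1$ and $\gamma(A)\ge\gamma_0$. No lower bound on $\Delta$ is imposed.

**Theorem 5.** *There are universal constants $c,C>0$ such that, for $\max(m,l)\ge3$, $0<\gamma_0<\frac12$, Gaussian noise and all sufficiently large $T$,*

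$$c\,\sigma\sqrt{\frac{(m+l)T}{\ln T}}\ \le\ \inf_{\text{policies}}\ \sup_{A\in\mathcal P(\gamma_0)}|R_T^*(A)|\ \le\ C\ln^C(m+l)\,\sigma\sqrt{\frac{(m+l)T}{\ln T}}.$$

*The upper bound holds for all $\sigma$-subgaussian noise laws.*

*Proof Sketch.* The lower bound follows from Theorem 3 and the approximate degree of OR. For the upper bound, a quantum query algorithm for games supplies a low-degree polynomial that compares the value with a threshold. It is used only to bound (1), and the policy remains classical. (See Appendix F.)

## 7 Discussion

Under centralized control, and with a positive margin, the cost of exploration can be repaid. What remains of the Nash regret comes from the points where the value function is not differentiable, which are exactly the games with several equilibria.

These results concern fairness in expectation and rely on cancellation. They do not improve criteria that charge every round separately, such as the cumulative duality gap or the per-round absolute deviation plotted in [1]. Theorem 1 is a finite-time bound for a simple algorithm. Theorems 2–5 are asymptotic: their proofs require very large horizons, and we do not claim that Algorithm 2 is computationally efficient.

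We leave open whether the logarithmic factors in $m+l$ can be removed from Theorem 5, and how fast $\beta(A_0)$ can grow with the dimensions of a general game.

## Appendix A: Useful Properties

We use the following known results.

- **(P1)** The distance from a point to a nonempty polyhedron $\{x:Mx\le b\}$ is at most a constant times its largest constraint violation. The constant depends only on $M$ and the norm [20].
- **(P2)** Every matrix game has an NE in which each action outside a player's support is strictly worse against the opponent's strategy [19].
- **(P3)** For sample means $\hat\mu_s$ of independent centered $1$-subgaussian variables and $u>0$, we have $\mathbb P\big(\exists s\le T:\hat\mu_s+2\sqrt{\ln(T/s)/s}+u\le0\big)\le15/(Tu^2)$ [9, Lemma 9.3].
- **(P4)** A polynomial within $1/3$ of OR on $\{0,1\}^d$ has degree $\Omega(\sqrt d)$ [21].
- **(P5)** For $\|A\|\le1$, a quantum algorithm finds $0.1$-optimal strategies for both players with probability at least $0.9$, using $\sqrt{m+l}\,\operatorname{polylog}(m+l)$ queries to $A$ [22, Theorem 9].
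- **(P6)** On Boolean inputs, the acceptance probability of a quantum algorithm making $d$ queries is a multilinear polynomial of degree at most $2d$ [23].

**Proof of Lemma 1.**

(a) Subtract a constant so that $v(A_0)=0$. Let $p^*\in P^*$ attain $\phi(H)$, and put $h=H^\top p^*$. By (P1), every strategy $q$ has a point $q'\in Q^*$ with $\|q-q'\|_1\le\kappa\max_i(A_0q)_i$, where $\kappa$ depends only on $A_0$. For $\|H\|\le1/\kappa$, this gives

$$\max_i(A_0q)_i+h^\top q\ge h^\top q'\ge\phi(H).$$

By the minimax theorem, the system $A_0^\top p+h\ge\phi(H)\mathbf 1$ therefore has a solution in the simplex. The strategy $p^*$ violates it by at most $2\|H\|$. By (P1), there is a solution with $\|p-p^*\|_1=O(\|H\|)$. Then

$$(A_0+H)^\top p=A_0^\top p+h+H^\top(p-p^*)\ge\big(\phi(H)-O(\|H\|^2)\big)\mathbf 1.$$

This is the required lower bound on $v(A_0+H)$. Exchanging the players gives the upper bound, since the maximum and minimum defining $\phi$ commute.

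(b) Let $K$ be a real Schwartz function of type $1$ with integral $1$. Since $\phi$ is $1$-Lipschitz, the function $\phi*K$ of type $1$ is within $\int\|y\||K(y)|\,dy$ of $\phi$. Thus $\beta(A_0)<\infty$.

If $\beta(A_0)=0$, then $\phi$ is a uniform limit of functions of type $1$, so it has type $1$. It is then differentiable at zero and positively homogeneous, hence linear. If $\phi$ is linear, so is $x\mapsto\phi(x\mathbf 1^\top)=\max_{p\in P^*}p^\top x$. This forces $P^*$ to be a point, and likewise $Q^*$. Finally, a unique NE makes $\phi$ linear, and linear functions have type $1$.

(c) If $v(A_0)$ were the largest entry, every column strategy would be optimal. The case of the smallest entry is symmetric. Hence $\gamma(A_0)>0$.

Let $(p,q)$ be the NE and let $A_0'$ be the submatrix on its supports. Suppose $(d,u)$ is in the kernel of $\left(\begin{smallmatrix}A_0'&\mathbf 1\\\mathbf 1^\top&0\end{smallmatrix}\right)$. Multiplication by $p^\top$ gives $u=0$. By (P2), $q+\epsilon d$ is optimal for small $\epsilon$, so $d=0$. The same argument applies to the transpose, so this bordered matrix is square and invertible. For nearby games, the indifference equations on these supports have rational solutions. They remain equilibria by (P2) and continuity. Thus $v$ is smooth near $A_0$.

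(d) Write $Q^*=\{q\}$ and $U=(p-p')q^\top/\|p-p'\|_1$, so that $\|U\|_1=1$. Up to a linear function, $\phi(H)=\frac12\|p-p'\|_1|\langle U,H\rangle|$. Composing an approximation of $|x|$ with $\langle U,\cdot\rangle$ gives the upper bound. Restricting an approximation of $\phi$ to the line $H=x\operatorname{sgn}(U)$ gives the lower bound. Both operations preserve type $1$. $\square$

## Appendix B: Proof of Theorem 1

Write $v=v(A)$ and let $G=\{\|\hat A-A\|\le\Delta/4\}$. Then $\mathbb P(G^c)\le2Ne^{-k\Delta^2/(32\sigma^2)}$. Condition on an exploration outcome in $G$. By Section 3.3, $\hat a=a^*$, and both $A(a^+)-v$ and $v-A(a^-)$ lie in $[\gamma/2,2]$. The initial account satisfies $|D_0|\le3Nk$.

Let $D_s$ be the account after $s$ iterations, kept at zero after closure. For $0<\lambda\le1$, set $V_s=e^{\lambda|D_s|}$ while the account is open and $V_s=0$ afterwards.

Suppose the account is open and $D_s\ge0$; the other sign is symmetric. Put $X=r'-r$ and $u=\lambda(X-D_s)$. Averaged over the coin, $V_{s+1}$ equals $e^{-u}$ if $u\le0$ and $\frac12e^{2u}$ if $u>0$. In the latter case,

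$$\tfrac12e^{2u}\le e^{-u}+10u^2e^{2u},\qquad u\le\lambda|X|.$$

The first inequality follows by considering $u\le\frac13\ln2$ and $u>\frac13\ln2$ separately. Consequently,

$$\mathbb E[V_{s+1}\mid\text{past}]\le V_s\big(\mathbb Ee^{-\lambda X}+10\lambda^2\,\mathbb E[X^2e^{2|X|}]\big)\le V_s(1-\lambda\gamma/2+C_0\lambda^2),$$

where $C_0\ge1$ depends only on $\sigma$. Taking $\lambda=\gamma/(4C_0)$ yields

$$\mathbb EV_s\le\exp\big(\lambda(3Nk-\gamma s/4)\big).\tag{2}$$

The right side also bounds the probability that the account is still open. Summing its minimum with $1$ over $s$, and adding $Nk+T\,\mathbb P(G^c)$, proves the second assertion.

There is time for $n=\lfloor(T-Nk)/2\rfloor\ge0.48T$ iterations, and $3Nk\le0.06\gamma T$. Since $\lambda|D_n|\le V_n$, inequality (2) gives $\mathbb E|D_n|\le\lambda^{-1}e^{-0.06\lambda\gamma T}$.

Now remove the conditioning, and define

$$D^*=k\sum_a(\hat A(a^*)-\hat A(a)),\qquad J=\sum_{t>Nk}(v-A(a_t)).$$

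Then $R_T^*=\mathbb E[D^*+J]$. On $G$ we have $D_0=D^*$, and the conditional mean of each increment of the account equals the regret of that iteration. Hence

$$R_T^*=\mathbb E[\mathbf 1_GD_n]+\mathbb E[\mathbf 1_{G^c}(D^*+J)].$$

The $L^2$ norm of $D^*+J$ is at most $(4+2\sigma)T$. The Cauchy–Schwarz inequality completes the proof. $\square$

## Appendix C: Proof of Theorem 2

**Lemma 2.** *Fix $M,\gamma_0>0$. Uniformly over $A\in\mathcal C$ with $\|A\|\le M$ and $\gamma(A)\ge\gamma_0$, Algorithm 2 satisfies*

$$|R_T^*(A)|\le T\sup_{\|\hat A-A\|\le\rho}\mathcal E(\hat A)+O(1),\qquad F_T(A)=o(T^{1/2+\alpha}).$$

*Proof.* Let $H=A-\hat A$. The event $\|H\|>\rho$ has probability at most $2Ne^{-L^2/(2\sigma^2)}$. Since $\mathbb E(S_T-Tv(A))^2=O(T^2)$, it contributes $o(1)$ to both quantities. From now on, condition on a first phase with $\|H\|\le\rho$.

**Step 1: the mean of the target.** Given $\omega$ and the exploring branch, the $Z_s$ are independent with mean $z=\langle\omega,H\rangle$. We have $|z|\le\tau\rho=O(L^{5/2})$, so

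$$\mathbb EW=(1+\mathrm iz/n)^n=e^{\mathrm iz}+O(L^5/T).$$

The terms containing $I$ cancel in expectation between the two branches. Therefore $\mathbb EY=T\hat v+Tg_\nu(H)+O(BL^5)$, and

$$|\mathbb EY-Tv(A)|\le T\mathcal E(\hat A)+1+o(1).\tag{3}$$

**Step 2: the size of the debt.** Write $[X]_L=(\mathbb E|X|^L)^{1/L}$. Let $\xi$ be centered and $\sigma$-subgaussian, and let $\zeta$ be an independent standard normal variable. For $0\le2\lambda\sigma^2<1$,

$$\mathbb Ee^{\lambda(\xi+h)^2}=\mathbb Ee^{\sqrt{2\lambda}\,\zeta(\xi+h)}\le\mathbb Ee^{\sqrt{2\lambda}\,h\zeta+\lambda\sigma^2\zeta^2}\le\exp\Big(\frac{\lambda(\sigma^2+h^2)}{1-2\lambda\sigma^2}\Big).$$

We have $|W|^L\le\exp(\frac L{2n^2}\sum_sZ_s^2)$. Apply the preceding inequality with $\lambda=L\tau^2/(2n^2)=O(L^2/T)$ and $|h|\le\rho$. Since $n=T(1-O(1/L))$,

$$\ln[W]_L\le\frac{\tau^2(\sigma^2+\rho^2)}{2n(1-2\lambda\sigma^2)}=\alpha L-3\sqrt L+O(1).$$

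As $TB/\delta=T^{1-\alpha}e^{2\sqrt L}$, it follows that

$$(TB/\delta)[W]_L=O(Te^{-\sqrt L}).\tag{4}$$

At the start of the refund phase, the account is

$$D_0=Y-T\hat v-\sum_{t\le T-n'}(r_t-\hat v).$$

The first phase contributes $O(T/L^2)$ to this sum. Given $\omega$ and the branch, the next $n$ terms are independent and $O(1)$-subgaussian around their means. Their total mean is $I+O(T\rho)$ in the exploring branch and $O(T\rho)$ in the other. Their centered sum has $[\cdot]_L$ norm $O(\sqrt{TL})$.

In the exploring branch, $I$ thus cancels from $D_0$. In the other branch, $\delta I/(1-\delta)=O(Te^{-\sqrt L})$. Together with (4), this gives

$$[D_0]_L=O(T/L^2).\tag{5}$$

**Step 3: the refund.** Each refund round replaces $D$ by $D'=D-(r-\hat v)$. Let $X=r-\hat v$ if $D\ge0$, and $X=\hat v-r$ otherwise. For large $T$, its conditional mean is at least $\gamma_0-3\rho\ge\gamma_0/2$ and at most $2M+1$. Since $|D'|=\big||D|-X\big|$, the choice $\eta=\gamma_0/(2\sigma^2)$ gives

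$$\mathbb E[e^{\eta|D'|}\mid\text{past}]\le e^{\eta|D|}\,\mathbb Ee^{-\eta X}+\mathbb Ee^{\eta X}\le e^{\eta|D|-\eta\gamma_0/4}+O(1).$$

After $n'$ rounds the account equals $Y-S_T$. Iterate this inequality and apply Jensen's inequality conditionally on $D_0$. With $b=\gamma_0n'/4$, we obtain

$$\mathbb E|Y-S_T|\le\mathbb E(|D_0|-b)_++O(1)\le b\,\big([D_0]_L/b\big)^L+O(1)=O(1).$$

The last step uses (5), which bounds the first term by $b\,(O(1/L))^L=o(1)$.

Combining this with (3) proves the regret bound. Finally, (4) and $I=O(T)$ give $\mathbb E|Y-Tv(A)|=O(T\rho+\delta T)=o(T^{1/2+\alpha})$. $\square$

**Lemma 3.** *Let $\tau'=(1-1/L)\tau$. Suppose $g$ has type $\tau'$ and $|g(H)|\le2\rho+\|H\|$ everywhere. For large $T$, there is a law $\nu$ with*

$$\sup_{\|H\|\le\rho}|g_\nu(H)-g(H)|=o(1/\tau),$$

*uniformly in $g$.*

*Proof.* Fix a real Schwartz function $\psi$ of type $1$ with $\psi(0)=1$. Let $s=L^6/\sqrt T$ and $f(H)=g(H)\psi(H/s)$. Then $f$ has type $\tau'+1/s\le\tau$. For $\|H\|\le\rho$,

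$$|f(H)-g(H)|=O(\rho^2/s)=O(L^{-2}T^{-1/2})=o(1/\tau).$$

Moreover, $\int|f|=O(s^{N+1})$. Fourier inversion gives

$$f(H)=\int_{\|\omega\|_1\le\tau}c(\omega)e^{\mathrm i\langle\omega,H\rangle}\,d\omega,\qquad\int|c|=O(\tau^Ns^{N+1})=L^{O(1)}/\sqrt T\le B.$$

Give $\omega$ density $|c(\omega)|/B$ and set $\theta=\arg c(\omega)$. Put the remaining mass at $(\omega,\theta)=(0,\pi/2)$. Since $f$ is real, $g_\nu=f$. $\square$

**Proof of Theorem 2.** For large $T$, Lemma 2 applies throughout $\mathcal U_T(A_0)$. It remains to bound $\mathcal E(\hat A)$ when $\|\hat A-A_0\|\le T^{-1/3}+\rho$.

Fix $b>\beta(A_0)$ and a function $g_0$ of type $1$ with $|g_0-\phi|\le b$. Define

$$g(H)=v(A_0)-v(\hat A)+\frac1{\tau'}\,g_0\big(\tau'(\hat A-A_0+H)\big).$$

This function has type $\tau'$. By homogeneity and Lemma 1(a), it is everywhere within $b/\tau'+O(T^{-2/3})$ of

$$\phi(\hat A-A_0+H)-\phi(\hat A-A_0).$$

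This difference is at most $\|H\|$ in absolute value, so Lemma 3 applies. For $\|H\|\le\rho$, the difference equals $v(\hat A+H)-v(\hat A)+O(T^{-2/3})$. Hence $\mathcal E(\hat A)\le(b+o(1))/\tau$. Since $T/\tau\sim\sigma\sqrt{T/(2\alpha L)}$ and $b>\beta(A_0)$ is arbitrary, the first claim follows.

Now suppose the NE is unique. By Lemma 1(c), for $\|H\|\le\rho$,

$$v(\hat A+H)-v(\hat A)=\Gamma(H)+O(\rho^3),$$

where $\Gamma$ is a quadratic polynomial with bounded coefficients and no constant term. Let $\Pi$ be the Taylor polynomial of $\arcsin$ of degree $\lceil L\rceil$, and put $u(x)=2\rho\,\Pi(\sin(x/2\rho))$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. Thus, for $|x|\le\rho$,

$$|u(x)-x|\le\pi\rho\,2^{-L}=o(1/T).$$

Apply $u$ entrywise. Then $\Gamma(u(H))$ is a real trigonometric polynomial. Its frequencies have $\ell_1$ norm at most $\lceil L\rceil/\rho\le\tau$, and its absolute coefficients sum to $O(\rho)\le B$. It therefore equals some $g_\nu$. This gives $\mathcal E(\hat A)=o(1/T)$ and proves the second claim. $\square$

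## Appendix D: Proof of Theorem 3

Let $v_0=v(A_0)$ and $f(H)=\mathbb E_{A_0+H}[S_T-Tv_0]$. For any adaptive policy, the likelihood ratio of $A_0+H$ with respect to $A_0$ is

$$\Lambda(H)=\exp\Big(\sigma^{-2}\sum_{t\le T}\Big[H(a_t)(r_t-A_0(a_t))-\tfrac12H(a_t)^2\Big]\Big).$$

Thus $f(H)=\mathbb E_{A_0}[(S_T-Tv_0)\Lambda(H)]$. By dominated convergence, this formula defines an entire function of $H$. For real matrices $x,y$, we have $|\Lambda(x+\mathrm iy)|\le\Lambda(x)e^{T\|y\|^2/(2\sigma^2)}$. Hence

$$|f(x+\mathrm iy)|\le\mathbb E_{A_0+x}|S_T-Tv_0|\cdot e^{T\|y\|^2/(2\sigma^2)}.\tag{6}$$

For real $H$ with $\|H\|\le T^{-1/3}$, Lemma 1(a) gives

$$f(H)=T\phi(H)-R_T^*(A_0+H)+O(T^{1/3}).\tag{7}$$

**Part (a).** Put

$$h=2\alpha L,\qquad\tau_0=\sqrt{hT}/\sigma,\qquad g_T(x)=(\tau_0/T)f(x/\tau_0).$$

Suppose that $\sup|R_T^*|\le bT/\tau_0$ along a subsequence. We show that $b\ge\beta(A_0)$.

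For real $x$ with $\|x\|\le L^3$, the game $A_0+x/\tau_0$ lies in $\mathcal U_T(A_0)$ when $T$ is large. By (7), (6) and the fluctuation hypothesis, uniformly in such $x$ and in all real $y$,

$$|g_T(x)-\phi(x)|\le b+o(1),\qquad|g_T(x+\mathrm iy)|\le\exp\Big(\frac h2+o(h)+\frac{\|y\|^2}{2h}\Big).\tag{8}$$

For the second bound, the prefactor from (6) is $O(\sqrt L\,T^\alpha+L^3)=e^{h/2+o(h)}$.

Fix $\epsilon>0$, and take real $x,u$ with $\|x\|\le L$ and $\|u\|=1$. On the rectangle $|\operatorname{Re}z|\le h^2$, $0\le\operatorname{Im}z\le h$, consider the holomorphic function

$$\Psi(z)=\frac{g_T(x+zu)}{z+\mathrm i}\exp\Big(\mathrm i(1+\epsilon)z-\frac{z^2}{h^2}\Big).$$

By (8), for large $T$ its modulus is at most:

- $\|x\|+b+2$ on the bottom side, since $|\phi(H)|\le\|H\|$;
- $\exp(h+o(h)-(1+\epsilon)h+1)\le1$ on the top side;
- $\exp(h+o(h)+1-h^2)\le1$ on the vertical sides.

Apply the maximum principle at $z=\mathrm i\|y\|$, with $u=y/\|y\|$. For $\|x\|\le L$ and $\|y\|\le h$, we obtain

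$$|g_T(x+\mathrm iy)|\le(\|x\|+b+2)(1+\|y\|)\,e^{(1+\epsilon)\|y\|}.$$

By Montel's theorem, a further subsequence converges locally uniformly to an entire function $g$. The limit satisfies this bound for every $\epsilon>0$, so it has type $1$. By (8), $|g-\phi|\le b$ on real matrices. Hence $b\ge\beta(A_0)$.

The last sentence of (a) follows from $F_T(A)\le2\|A\|T+\sigma\sqrt T$.

**Parts (b) and (c).** In both cases $A_0$ has several NE, using Lemma 1(c) for part (c). Suppose that $\sup|R_T^*|=o(\sqrt T)$ along a subsequence, and now set $g_T(x)=f(x/\sqrt T)/\sqrt T$. By (7), $g_T\to\phi$ uniformly on bounded real sets. We claim that, uniformly on such sets,

$$\mathbb E_{A_0+x/\sqrt T}|S_T-Tv_0|=O(\sqrt T).\tag{9}$$

In (b), this follows from the hypothesis. In (c), assume by symmetry that $v_0$ is the largest entry of $A_0$. Then $X=S_T-Tv_0$ is at most $\sqrt T\|x\|+\sum_t\xi_t$, so $\mathbb EX_+\le(\|x\|+\sigma)\sqrt T$. Also $\mathbb EX=\sqrt T\,g_T(x)=O(\sqrt T)$. The identity $|X|=2X_+-X$ proves (9).

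By (6) and (9), the functions $g_T$ are locally bounded on complex matrices. Montel's theorem shows that $\phi$ has an entire extension. Being positively homogeneous, it is linear, which contradicts Lemma 1(b). $\square$

## Appendix E: Proof of Theorem 4

The lower bounds follow from Theorem 3, and positivity of the constant from Lemma 1(b).

We first give a policy with $|R_T^*|=O(\sqrt T)$ on bounded sets of games. It combines the optimism of [2] with the confidence widths of MOSS [9, Chapter 9]. After playing each pair once, give a pair sampled $s$ times the bonus $b(s)=2\sigma\sqrt{\ln(T/s)/s}$. Let $\hat A_t$ and $b_t$ be the matrices of sample means and bonuses before round $t$. The row player uses an optimal strategy $p_t$ for $\hat A_t+b_t$. Independently, the column player uses an optimal strategy $q_t$ for $\hat A_t-b_t$.

Let $\zeta\ge0$ be the largest amount by which the absolute error of a sample mean exceeds its bonus, over all pairs and sample sizes. By (P3), $\mathbb P(\zeta>\sigma u)\le30N/(Tu^2)$, so $\mathbb E\zeta=O(T^{-1/2})$. Entrywise,

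$$A-\zeta\le\hat A_t+b_t\le A+2b_t+\zeta.$$

Together with the symmetric inequalities, this gives

$$|p_t^\top Aq_t-v(A)|\le2\zeta+2p_t^\top b_tq_t.$$

Since $\mathbb E\sum_tp_t^\top b_tq_t=\mathbb E\sum_tb_t(a_t)\le N\sum_{s\le T}b(s)=O(\sqrt T)$, the claim follows.

Now run Algorithm 2 with $\alpha=\frac12$, cycling through the pairs in its first phase. After $\lceil\sqrt T\rceil$ cycles, compute the margin of the empirical matrix. If it is below $1/L$, run the optimistic policy for the remaining rounds. Otherwise continue.

The margin is $2$-Lipschitz. Uniformly on $\mathcal U_T(A_0)$, the switch therefore occurs exactly when $\gamma(A_0)=0$, except with probability $e^{-\Omega(\sqrt T/L^2)}$. This exceptional event changes the regret by $o(1)$. If $\gamma(A_0)>0$, Theorem 2 applies. If $\gamma(A_0)=0$, the initial cycles and the optimistic policy each contribute $O(\sqrt T)$. $\square$

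## Appendix F: Proof of Theorem 5

**Lower bound.** By exchanging the players, assume $m\ge l$, so $m\ge3$. Let the first $m-1$ rows of $A_0$ be $(0,\frac12,\dots,\frac12)$, and let every entry of the last row be $-\frac12$. Then $\phi(H)=\max_{i<m}H(i,1)$.

For large $T$, a dense subset of $\mathcal U_T(A_0)$ lies in $\mathcal P(\gamma_0)$. By Appendix D, $R_T^*$ is continuous in $A$. By Theorem 3(a), it therefore suffices to prove $\beta(A_0)=\Omega(\sqrt m)$.

Restricting to the relevant coordinates, let $g$ have type $1$ on $\mathbb R^{m-1}$, with $|g(x)-\max_ix_i|\le b$. Restriction to the line through $(1,-1,0,\dots,0)$ shows that $b\ge\beta_*$.

For $z\in\{0,1\}^{m-1}$, the function $g_z(s)=g(sz)$ has type $1$, and $|g_z(s)|\le|s|+b$ for real $s$. Apply the Phragmén–Lindelöf principle to $g_z(s)e^{\pm\mathrm is}/(s\pm\mathrm ib)$ in the upper and lower half-planes. It gives

$$|g_z(s)|\le\sqrt2\,(|s|+b)\,e^{|s|}\qquad(s\in\mathbb C).$$

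Set $t=6b$ and $J=\lceil3t\rceil+5$. By Cauchy's estimate on $|s|=2t$, the degree-$J$ Taylor polynomial of $g_z$ has error at most $4te^{2t}2^{-J}\le t/8$ at $s=t$.

The degree-$J$ Taylor polynomial of $z\mapsto g(tz)/t$ is thus within $\frac16+\frac18<\frac13$ of OR on the Boolean cube. By (P4), $J=\Omega(\sqrt m)$. Since $J\le18b+6\le40b$, the lower bound follows.

**Upper bound.** Run Algorithm 2 with $\alpha=\frac12$ and with $\mathcal C$ the class of games that have a pure NE. We bound (1) in two steps.

*Step 1: a threshold test.* Given a Boolean matrix, run the algorithm in (P5) and output an entry drawn from the two strategies it returns. A row of ones forces value $1$, and a column of zeros forces value $0$. In either case, the output equals the value with probability at least $0.81>2/3$. By (P6), the probability of output $1$ is a multilinear polynomial $\Pi$ of degree $\sqrt{m+l}\,\operatorname{polylog}(m+l)$. At a point of $[0,1]^N$, it equals the probability of output $1$ when the entries are independent Bernoulli variables with those means.

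Let $h_0$ be the distribution function of a Fejér kernel with mass at least $3/4$ in $[-1,1]$. It has constant type. Let $h(x)$ be the probability that a majority of $O(\ln(m+l))$ independent coins of bias $h_0(x)$ show heads. With enough coins, $h$ is within $1/(10(m+l))$ of $0$ on $(-\infty,-1]$ and of $1$ on $[1,\infty)$. Its type is $O(\ln(m+l))$.

Applying $h$ entrywise, define $\Phi(X)=\Pi(h(X))$. This function takes values in $[0,1]$ and has type $K=\sqrt{m+l}\,\operatorname{polylog}(m+l)$. A union bound over one row or column shows that:

- $\Phi(X)\ge0.6$ if some row of $X$ has all entries at least $1$;
- $\Phi(X)\le0.4$ if some column of $X$ has all entries at most $-1$.

*Step 2: a search for the value.* Put

$$C_1=4\sum_{s\ge1}(50s+1)(3/4)^s,\qquad\epsilon=C_1K/\tau',\qquad d_s=\epsilon(4/3)^s.$$

Let $J$ be the least index with $d_J\ge2\rho$. For large $T$ we have $\epsilon<2\rho$, so $d_J\le8\rho/3$.

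Start with the interval of length $d_J$ centered at $v(\hat A)$. For $s=J,\dots,1$, let $c$ be the current center and toss $50s+1$ independent coins of bias $\Phi(4(\hat A+H-c)/d_s)$, where $c$ is subtracted from every entry. Discard the lowest quarter of the interval if most coins show heads, and the highest quarter otherwise. Define $g(H)$ as the expected final center minus $v(\hat A)$.

Clearly $|g|\le2\rho$. The probability of each sequence of coin outcomes is a product of dilated translates of $\Phi$ and $1-\Phi$. Hence $g$ has type

$$\sum_{s=1}^J(50s+1)\frac{4K}{d_s}\le\tau'.$$

Suppose $\|H\|\le\rho$ and $\hat A+H$ has a pure NE. Its value lies in the initial interval. If it lies in the highest quarter at step $s$, the equilibrium row makes the coin bias at least $0.6$. If it lies in the lowest quarter, the equilibrium column makes the bias at most $0.4$.

By Hoeffding's inequality, the value is discarded at step $s$ with probability at most $e^{-s}$. In that event, the final error is at most $d_s$. Therefore

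$$|v(\hat A)+g(H)-v(\hat A+H)|\le\epsilon+\sum_{s\ge1}e^{-s}d_s\le2\epsilon.$$

Lemma 3 gives $\mathcal E(\hat A)\le(2C_1K+o(1))/\tau$, uniformly in $\hat A$. Lemma 2 then yields

$$\sup_{A\in\mathcal P(\gamma_0)}|R_T^*(A)|\le(2C_1K+o(1))\,\sigma\sqrt{T/\ln T}.\qquad\square$$
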